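# A short proof of the stability of $\ell_1$ minimisation in compressed sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Wojtaszczyk [17] showed that a subgaussian matrix with half of its columns rotated by a Kashin matrix satisfies

$$\|\Delta_1(\Phi x+r)-x\|_2\le C\big(\|r\|_2+k^{-1/2}\sigma_k^1(x)\big) \tag{1}$$

in the maximal range of $k$. The hard part of his proof is a quoted theorem on random polytopes. We replace it by two short lemmas: a change of measure by a Riesz product, and a count of vertices. The same lemmas give that polytope theorem itself and the stability of his modified decoder.

## 1 General description of the problem

A signal $x\in\mathbb R^N$ is observed through $\Phi x+r$, where $\Phi$ is an $n\times N$ matrix and nothing is known about the error $r$. The decoder $\Delta_1(y)$ returns any minimiser of $\|z\|_1$ subject to $\Phi z=y$. We write $\sigma_k^p(x)$ for the $\ell_p$ distance from $x$ to the $k$-sparse vectors, and $\mathcal B_p^d$ for the unit ball of $\ell_p^d$. Throughout, $N\ge 4n$.

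**Definition 1.1** *A matrix $\Phi$ has RIP$(k,\delta)$ if $\big|\|\Phi x\|_2-\|x\|_2\big|\le\delta\|x\|_2$ for all $k$-sparse $x$.*

A matrix with $n$ rows is *standard* if its entries are independent copies of $\eta/\sqrt n$, where $\mathbb E\eta=0$, $\mathbb E\eta^2=1$ and $\mathbb Ee^{t\eta}\le e^{K^2t^2/2}$ for all real $t$. An orthogonal $n\times n$ matrix $U$ is a *Kashin matrix* with constant $\kappa>0$ if

$$\|y\|_1+\|U^Ty\|_1\ge2\kappa\sqrt n\,\|y\|_2\qquad\text{for all }y\in\mathbb R^n. \tag{2}$$

An $n\times N$ matrix $\Phi=(\Phi_1,U\Phi_2)$ is *mixed* if $U$ is a fixed Kashin matrix and $\Phi_1,\Phi_2$ are independent standard matrices with at least $N/3$ columns each. Their entries may have different laws. *Overwhelming probability* means probability at least $1-Ce^{-c'n}$.

The main result of [17] is the following. There the entries are also assumed symmetric, which we do not need.

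**Theorem 1.2** *Let $0<\delta<1$. There are positive constants $c,c',\mu,C,C_0$, depending only on $K,\kappa,\delta$, with the following property. If $N\ge C_0n$ and $k=\lfloor cn/\log(N/n)\rfloor\ge1$, then with overwhelming probability a mixed matrix $\Phi$ has RIP$(2k,\delta)$, satisfies*

$$\Phi(\mathcal B_1^N)\supset\mu k^{-1/2}\mathcal B_2^n, \tag{3}$$

*and satisfies (1) for all $x\in\mathbb R^N$ and $r\in\mathbb R^n$.*

The condition $N\ge C_0n$ is the standing assumption $N\gg n$ of [17]. Remark 3.6 shows that one may take $C_0=4$. The second result of [17], on a modified decoder, is Theorem 5.1.

The difficulty lies in (3). In [17] it is deduced from the theorem of Litvak, Pajor, Rudelson and Tomczak-Jaegermann [11] (see also [4]) that a random polytope contains the intersection of a cube and a ball. Proofs of that theorem have two steps. The simplest complete one we know is Mendelson's [12].

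1. *A lower tail bound in one direction.* In [12], as in [10], this uses Montgomery-Smith's description of an interpolation norm by partitions of the coordinates [13]. A Khintchine-type estimate and the Paley–Zygmund inequality are then applied to each block.
2. *Passage to all directions.* In [12] this uses a net, symmetrisation, contraction and Talagrand's inequality. Later papers [7, 8, 14] treat this step for general measures, the last by the $\varepsilon$-net theorem for VC classes. To reach (3) from them one still needs step 1.

Our main simplification is Lemma 3.2, which does step 1 with only the Chebyshev and Cauchy–Schwarz inequalities. The proof of (3) then involves no interpolation norm and no partition. For step 2 we go back to the elementary counting argument of Dyer, Füredi and McDiarmid [5], adapted to discrete laws and to columns with different distributions.

The remaining parts, Theorem 2.2 and Lemma 3.5, are known arguments. We give them in full, so that only textbook facts are quoted.

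## 2 Stability of the decoder $\Delta_1$

**Definition 2.1** ([18]) *A matrix $\Phi$ has LQ$(\mu,k)$ with respect to a norm $\|\cdot\|$ on $\mathbb R^n$ if every $r\in\mathbb R^n$ equals $\Phi u$ for some $u$ with $\|u\|_1\le\mu^{-1}\sqrt k\,\|r\|$.*

When no norm is named we mean $\|\cdot\|_2$. In that case LQ$(\mu,k)$ is the inclusion (3).

The next statement is the stability theorem of [18, 4] with an explicit RIP requirement. We prove it directly by the usual block argument, cf. [3] and [6, Chapters 6 and 11].

**Theorem 2.2** *Let $\Phi$ have RIP$(2s,\delta)$ with $\delta<1$, and LQ$(\mu,k)$ with respect to a norm $\|\cdot\|\ge\|\cdot\|_2$. Suppose that $\lambda\ge\max(k/s,\sqrt{k/s})$ and $4\delta\lambda<(1-\delta)^2$. Then for all $x$ and $r$*

$$\|\Delta_1(\Phi x+r)-x\|_2\le C\big(\|r\|+k^{-1/2}\sigma^1_k(x)\big), \tag{4}$$

$$\|\Delta_1(\Phi x+r)-x\|_2\le C\big(\|r\|+\sigma_k^2(x)+\|\Phi x_{S^c}\|\big). \tag{5}$$

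*Here $S$ indexes $k$ coordinates of $x$ of largest modulus, and $C=C(\delta,\lambda,\mu)$.*

*Proof.* Write $r=\Phi u$ as in Definition 2.1 and put $h=\Delta_1(\Phi x+r)-x$. Then $\Phi h=r$. Since $x+u$ competes in the minimisation,

$$\|x\|_1+\|u\|_1\ge\|x+h\|_1\ge\|x_S\|_1-\|h_S\|_1+\|h_{S^c}\|_1-\|x_{S^c}\|_1 .$$

Thus $\|h\|_1\le2\|h_S\|_1+E$, where $E=2\sigma_k^1(x)+\|u\|_1$.

Split $h=h_0+h_1+\cdots$ into blocks of $s$ coordinates in order of decreasing modulus. We have $\|h_l\|_2\le\|h_{l-1}\|_1/\sqrt s$ for $l\ge1$. Also $\|h_S\|_1$ is at most $\sqrt k\|h_0\|_2$ if $k\le s$, and at most $(k/s)\|h_0\|_1$ if $k>s$. In both cases it is at most $\lambda\sqrt s\|h_0\|_2$. Hence

$$B:=\sum_{l\ge1}\|h_l\|_2\le\frac{\|h\|_1}{\sqrt s}\le2\lambda\|h_0\|_2+\frac E{\sqrt s}. \tag{6}$$

Polarisation and RIP give $|\langle\Phi h_0,\Phi h_l\rangle|\le2\delta\|h_0\|_2\|h_l\|_2$ for $l\ge1$, so

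$$(1-\delta)^2\|h_0\|_2^2\le\Big\langle\Phi h_0,\ r-\sum_{l\ge1}\Phi h_l\Big\rangle\le\|h_0\|_2\,(2\|r\|_2+2\delta B).$$

Inserting (6) we get

$$\big((1-\delta)^2-4\delta\lambda\big)\|h_0\|_2\le2\|r\|_2+2E/\sqrt s .$$

Now (4) follows from $\|h\|_2\le\|h_0\|_2+B$, from (6), and from $E/\sqrt s\le\lambda E/\sqrt k$. For (5), apply (4) to the signal $x_S$ and the error $r+\Phi x_{S^c}$. $\square$

The RIP requirement is met in each of the following cases:

- RIP$(2k,1/6)$, with $s=k$ and $\lambda=1$;
- RIP$(k,1/14)$ for $k\ge2$, with $s=\lfloor k/2\rfloor$ and $\lambda=3$;
- RIP$(2Dk,\delta)$ for any $\delta<1$ and a large integer $D=D(\delta)$, with $s=Dk$ and $\lambda=D^{-1/2}$.

## 3 Mixed matrices satisfy LQ and RIP

Theorem 1.2 takes $U$ as given, so Kashin's theorem is needed only to know that mixed matrices exist. It too can be proved by counting vertices. The volume comparison below is the one behind Szarek's proof [15].

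**Theorem 3.1** ([9]) *A Haar distributed orthogonal matrix satisfies (2) with $\kappa=1/512$, with probability at least $1-2^{-n}$.*

*Proof.* The set $\{y:\|y\|_1+\|U^Ty\|_1\le1\}$ is a polytope, and $\|\cdot\|_2$ attains its maximum on it at a vertex. So it suffices to check (2) at the vertices.

Given a vertex, take the common kernel of those functionals $y_i$, $(U^Ty)_i$ which vanish there. On this kernel $\|y\|_1+\|U^Ty\|_1$ is linear near the vertex, so the kernel must be a line. Keeping $n-1$ independent equations, we write this line as $\mathbb R^I\cap U\mathbb R^J$ with $|I|+|J|=n+1$. There are at most $4^n$ pairs $(I,J)$.

Fix a pair with $d=|I|>n/2$; the case $|J|>n/2$ is symmetric. The law of $U$ is invariant under left multiplication by orthogonal maps of $\mathbb R^I$. Hence, given that the intersection is a line, that line is uniformly distributed in $\mathbb R^I$.

Put $t=\sqrt n/256$. A segment from $0$ to a unit vector of $\ell_1$ norm at most $t$ lies in $t\mathcal B_1^d$. So the line is spanned by such a vector with probability at most

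$$\frac{\operatorname{vol}(t\mathcal B_1^d)}{\operatorname{vol}(\mathcal B_2^d)}\le\frac{(2t)^d/d!}{(2/\sqrt d)^d}\le\Big(\frac{et}{\sqrt d}\Big)^d\le8^{-n}.$$

Summing over the pairs finishes the proof. $\square$

We turn to LQ. To show that a sum is sometimes large, we bias each summand in the desired direction and estimate the cost of the bias.

**Lemma 3.2** *Let $X=(\eta_1,\dots,\eta_n)$ consist of independent copies of a variable $\eta$ of mean $0$ and variance $1$, and let $a=\frac12\mathbb E|\eta|$. If $\|y\|_2=1$ and $\|v\|_\infty\le1$, then*

$$\mathbb P\big(\langle X,y\rangle\ge a\langle v,y\rangle-2\big)\ge\tfrac14e^{-\|v\|_2^2}.$$

*Proof.* Put $g_i=\mathbf 1_{\{\eta_i>0\}}-\mathbb P(\eta>0)$. Then $|g_i|\le1$, $\mathbb Eg_i=0$ and $\mathbb E\eta_ig_i=a$. The Riesz product

$$W=\prod_{i=1}^n(1+v_ig_i)$$

satisfies $W\ge0$, $\mathbb EW=1$ and $\mathbb EW^2\le\prod_i(1+v_i^2)\le e^{\|v\|_2^2}$.

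Under the probability measure $W\,d\mathbb P$ the $\eta_i$ are still independent, with means $av_i$ and second moments at most $2$. So under this measure $\langle X,y\rangle$ has mean $a\langle v,y\rangle$ and variance at most $2$. Let $A$ be the event in the statement. The Chebyshev and Cauchy–Schwarz inequalities give

$$\tfrac12\le\mathbb E(W\mathbf 1_A)\le\big(e^{\|v\|_2^2}\,\mathbb P(A)\big)^{1/2}.\qquad\square$$

Bounding a tail from below by a change of measure is Cramér's idea, and exponential tilting is used for random polytopes in [5]. For random signs the Riesz product is an exponential tilt. For general $\eta$ its advantage is that the new means are exactly linear in $v$, so no analysis of the Laplace transform is needed.

**Lemma 3.3** *Let $X_1,\dots,X_N$ be independent random vectors in $\mathbb R^n$, let $\|\cdot\|$ be a norm, and let $M\ge n$ and $0<q\le1$. Suppose that for each $y$ with $\|y\|=1$, at least $M$ indices $j$ satisfy $\mathbb P(|\langle X_j,y\rangle|<1)\le q$. Then, outside an event of probability at most $\binom{2N+2n}{n}q^{M-n}$,*

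$$\max_j|\langle X_j,y\rangle|\ge\|y\|\qquad\text{for all }y\in\mathbb R^n.$$

*Proof.* Fix a cube $[-T,T]^n$ whose interior contains the unit ball of $\|\cdot\|$. Let $P$ be the polytope of those $y$ in the cube with $\max_j|\langle X_j,y\rangle|\le1$. If the conclusion fails at some $y$ of norm $1$, then $(1+\varepsilon)y\in P$ for small $\varepsilon>0$. By convexity $P$ then has a vertex of norm greater than $1$.

Each vertex is the unique solution of $n$ of the $2N+2n$ equations $\langle X_j,y\rangle=\pm1$, $y_i=\pm T$. Fix $n$ of these equations and condition on the vectors $X_j$ occurring in them. Suppose the system has a unique solution $y$ and $\|y\|>1$. This $y$ is now fixed, and at least $M-n$ of the indices provided for $y/\|y\|$ belong to vectors on which we have not conditioned. So $y\in P$ has conditional probability at most $q^{M-n}$. Now sum over the systems. $\square$

This is the polar form of the facet count in [5], which was applied to the inradius of spherical random polytopes in [1, Lemma 3.1]. The auxiliary cube removes the need for general position.

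**Proposition 3.4** *Let $\Phi$ be an $n\times N$ matrix which is either mixed or standard Gaussian. There are $C_0,\nu>0$, depending only on $K$ and $\kappa$, such that for $C_0n\le N\le ne^n$ we have*

$$\Phi(\mathcal B_1^N)\supset\nu\sqrt{\frac{\log(N/n)}n}\ \mathcal B_2^n \tag{7}$$

*with probability at least $1-e^{-\sqrt{nN}/32}$.*

*Proof.* Let $X_j$ be the columns of $\sqrt n\,\Phi$ and put $L=\frac12\log(N/n)\le n$. Let $a$ be the smaller value of $\frac12\mathbb E|\eta|$ for the two blocks. Hölder's inequality gives $\mathbb E|\eta|\ge(\mathbb E\eta^4)^{-1/2}$, so $a$ is bounded below in terms of $K$. Put $t=\frac12a\kappa\sqrt L$, and take $C_0\ge12$ so large that $t\ge2$.

Let $\|y\|_2=1$. By (2), one of $y$, $U^Ty$, call it $y'$, has $\|y'\|_1\ge\kappa\sqrt n$. Apply Lemma 3.2 to $y'$ with $v=\sqrt{L/n}\,\operatorname{sgn}y'$. Since $a\langle v,y'\rangle\ge2t$ and $\|v\|_2^2\le L$, every column of the corresponding block satisfies

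$$\mathbb P(\langle X_j,y\rangle\ge t)\ge\tfrac14e^{-L}=\tfrac14\sqrt{n/N}.$$

In the Gaussian case this holds for all columns with $\kappa=1$, because rotation invariance lets us take $y'=n^{-1/2}(1,\dots,1)$.

Use Lemma 3.3 with the norm $t\|\cdot\|_2$ and $M=N/3$, so that $M-n\ge N/4$. For large $C_0$ the exceptional probability is at most

$$(4eN/n)^n\,e^{-\sqrt{nN}/16}\le e^{-\sqrt{nN}/32}. \tag{8}$$

Outside the exceptional event, $\|\Phi^Ty\|_\infty\ge tn^{-1/2}\|y\|_2$ for all $y$. The left side is the support function of $\Phi(\mathcal B_1^N)$, so (7) holds with $\nu=a\kappa/\sqrt8$. $\square$

It remains to check RIP. We use two textbook facts [16, Sections 5.2.2–5.2.4].

**(F1)** (Bernstein, Hoeffding) Let $\xi_1,\dots,\xi_n$ be independent with $\mathbb Ee^{t\xi_i}\le e^{K^2t^2/2}$ for all real $t$. Let $\|b\|_2\le2$ and $0<\gamma\le1$. Then each of $|n^{-1}\sum_i(\xi_i^2-\mathbb E\xi_i^2)|$ and $|n^{-1/2}\sum_ib_i\xi_i|$ exceeds $\gamma$ with probability at most $2e^{-c(K)\gamma^2n}$.

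**(F2)** The unit sphere of $\mathbb R^m$ has a subset of at most $9^m$ points on which every quadratic form reaches at least half of its maximal modulus on the sphere.

The next lemma merges the two RIP arguments of [17], which follow [2].

**Lemma 3.5** *Let $F$ be a fixed matrix with RIP$(m,\delta)$, $0\le\delta<1$, and let $\Psi$ be standard. Assume that both have $n$ rows and at most $N$ columns; $F$ may have none. Let $U$ be a fixed orthogonal matrix and $0<\varepsilon<1$. If $m\le c_1n/\log(N/n)$, then $(F,U\Psi)$ has RIP$(m,\delta+\varepsilon)$ with probability at least $1-4e^{-c_2n}$. Here $c_1,c_2\in(0,1)$ depend only on $K$ and $\varepsilon$.*

*Proof.* Consider the quadratic form

$$\begin{aligned}f(x,w)&=\|Fx+U\Psi w\|_2^2-\|Fx\|_2^2-\|w\|_2^2\\&=\big(\|\Psi w\|_2^2-\|w\|_2^2\big)+2\langle U^TFx,\Psi w\rangle .\end{aligned}$$

For a fixed $m$-sparse unit vector $(x,w)$, apply (F1) with $\xi=\sqrt n\,\Psi w$, $b=U^TFx$ and $\gamma=\varepsilon^2/6$. This gives $\mathbb P(|f(x,w)|>\varepsilon^2/2)\le4e^{-2c_2n}$.

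Using (F2) on each support requires at most $(18eN/m)^m$ points in all. Since $m\le c_1n$, the logarithm of this number is

$$m\log(N/n)+m\log(18en/m)\le c_1n\big(1+\log(18e/c_1)\big)\le c_2n$$

when $c_1$ is small. So, with the stated probability, $|f|\le\varepsilon^2$ on all $m$-sparse unit vectors. For these vectors $\|Fx+U\Psi w\|_2$ is within $\varepsilon$ of $(\|Fx\|_2^2+\|w\|_2^2)^{1/2}$, which lies in $[1-\delta,1+\delta]$. $\square$

*Proof of Theorem 1.2.* We may assume $\delta\le1/6$. Take $\varepsilon=\delta/2$ in Lemma 3.5 and put $c=c_1/2$. Apply the lemma first to $\Phi_1$ with $F$ empty. Then condition on $\Phi_1$ and apply it with $F=\Phi_1$ and $\Psi=\Phi_2$. This gives RIP$(2k,\delta)$.

Since $k\ge1$, we have $N\le ne^n$ and $k\ge cn/(2\log(N/n))$. So Proposition 3.4 gives (3) with $\mu=\nu\sqrt{c/2}$. Theorem 2.2 with $s=k$ and $\lambda=1$ now gives (1). $\square$

**Remark 3.6** The same count covers $4n\le N\le C_0n$. With $y'$ as in Proposition 3.4, let $I=\{i:|y'_i|\le2/(\kappa\sqrt n)\}$. The other coordinates contribute at most $\kappa\sqrt n/2$ to $\|y'\|_1$, so $\|y'_I\|_2\ge\kappa/2$. Condition on the entries outside $I$ and apply the Berry–Esseen theorem to the sum over $I$. For the columns of the corresponding block this gives

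$$\mathbb P(|\langle X_j,y\rangle|<t)\le C(K,\kappa)\,(t+n^{-1/2}).$$

The right side is at most $q=16^{-12}$ for a small constant $t$ and $n\ge n_0(K,\kappa)$. Since $M-n\ge N/12$, the exceptional probability in Lemma 3.3 is at most $8^Nq^{N/12}=2^{-N}$. Thus (7) holds with $\nu=t/\sqrt{\log C_0}$. Finally, $k\ge1$ forces $n\ge n_0$ once $c\le1/n_0$.

## 4 The norm $\|\cdot\|_J$

The proof above bypassed the polytope theorem of [11]. We now recover it by optimising over $v$ in Lemma 3.2. Keep $L=\frac12\log(N/n)$ and put

$$\|r\|_J=\max\big(\|r\|_2,\sqrt L\,\|r\|_\infty\big),\qquad V=\mathcal B_\infty^n\cap\sqrt L\,\mathcal B_2^n .$$

The unit ball of $\|\cdot\|_J$ is $V/\sqrt L$.

**Theorem 4.1** ([11]) *Let $\Phi$ be a standard $n\times N$ matrix, let $a=\frac12\mathbb E|\eta|$, and let $N\ge C_0(K)n$. With probability at least $1-e^{-\sqrt{nN}/32}$ we have $\Phi(\mathcal B_1^N)\supset\frac a{8\sqrt n}V$.*

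*Proof.* Let $H(y)=\max_{v\in V}\langle v,y\rangle$. Fix $y$ with $\|y\|_2=1$ and put $Z=\langle X,y\rangle$, where $X$ is a column of $\sqrt n\,\Phi$. We claim that

$$\mathbb P\big(|Z|\ge aH(y)/8\big)\ge\tfrac14e^{-L}.$$

If $aH(y)\ge4$, this follows from Lemma 3.2 with the maximising $v$. Otherwise $aH(y)/8<1/2$. By Cauchy–Schwarz,

$$\tfrac34\le\mathbb E\big(Z^2\mathbf 1_{\{|Z|\ge1/2\}}\big)\le\big(\mathbb EZ^4\cdot\mathbb P(|Z|\ge\tfrac12)\big)^{1/2}.$$

Since $\mathbb EZ^4\le\max(3,\mathbb E\eta^4)$, the claim again holds when $C_0$ is large. Now apply Lemma 3.3 to the norm $aH/8$, use (8), and compare support functions. $\square$

Together with Lemma 3.5 and Theorem 2.2, this shows that a standard matrix satisfies (4) and (5) with the norm $\|\cdot\|_J$ and $k=\lfloor cn/\log(N/n)\rfloor\ge1$, with overwhelming probability. These are the estimates from [4] discussed in [17].

## 5 The modified algorithm

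For a prescribed $n\times N$ matrix $\Phi$, the following decoder $\Delta$ is proposed in [17].

1. Draw an $n\times N$ standard Gaussian matrix $\Psi$, independently of $\Phi$.
2. Given $y$, minimise $\|z\|_1$ over $z\in\mathbb R^{2N}$ subject to $\Gamma z=y$, where $\Gamma=(\Phi,\Psi)$.
3. Let $\Delta(y)$ consist of the first $N$ coordinates of the minimiser.

**Theorem 5.1** ([17]) *Let $\beta>0$, $0<\delta<1$ and $N\ge C_0n$. Let $\Phi$ be a fixed matrix with RIP$(m,\delta)$, where $m=\lfloor\beta n/\log(N/n)\rfloor$. If $k=\lfloor cn/\log(N/n)\rfloor\ge1$, then with overwhelming probability*

$$\|\Delta(\Phi x+r)-x\|_2\le C\big(\|r\|_2+k^{-1/2}\sigma_k^1(x)\big)\qquad\text{for all }x,r.$$

*The constants depend only on $\beta$ and $\delta$.*

*The same holds for a standard random $\Phi$, with constants depending only on $K$. In that case, for each fixed $x$ we also have, with overwhelming probability,*

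$$\|\Delta(\Phi x+r)-x\|_2\le C\big(\|r\|_2+\sigma_k^2(x)\big)\qquad\text{for all }r.$$

*Proof.* Put $\delta'=(1+\delta)/2$ and choose an integer $D\ge1$ with $4\delta'D^{-1/2}<(1-\delta')^2$. Take $c_1$ from Lemma 3.5 with $\varepsilon=\delta'-\delta$, and put $c=\min(\beta,c_1)/(2D)$.

With overwhelming probability $\Gamma$ has RIP$(2Dk,\delta')$, by Lemma 3.5. It also has LQ$(\nu\sqrt{c/2},k)$, because $\Psi$ does by Proposition 3.4. Apply Theorem 2.2 to $\Gamma$ and the signal $(x,0)$. Deleting coordinates cannot increase the error, so $\Delta$ satisfies (4) and (5) with the Euclidean norm.

A standard $\Phi$ has the required RIP with overwhelming probability, by Lemma 3.5 with $F$ empty. For fixed $x$, (F1) gives $\|\Phi x_{S^c}\|_2\le2\sigma_k^2(x)$ with overwhelming probability. Inserting this in (5) proves the last claim. $\square$

In [17] the same letter $k$ denotes the order of RIP and the sparsity in the conclusion. Our proof gives $k=m$ when $\delta<1/14$, $m\ge2$ and $\beta$ is small in terms of $\delta$: take $\delta'=1/14$ and use the second case listed after Theorem 2.2.

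For general $\delta$ one cannot have $k=m$. The orthogonal projection of $\mathbb R^{2m}\subset\mathbb R^n$ onto $\{\sum_ix_i=0\}$ has RIP$(m,0.3)$, and its $2m$ columns sum to zero. For small $\beta$, Lemma 3.5 extends it to an $n\times N$ matrix with RIP$(m,0.4)$. This matrix sends two different $m$-sparse vectors to the same point, so no decoder recovers both.
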